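\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{The Exact Upload versus Download Tradeoff for Secure and Private Matrix Multiplication: Arbitrary One-Round Schemes with Long Inner Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user holds a confidential $d_1\times d_2$ matrix $A$ and wants its product with one of $M$ public $d_2\times d_3$ matrices stored at $N$ servers. No $T$ servers, $1\le T<N$, may learn anything about $A$ or about which matrix was chosen. Chang and Tandon asked for the optimal tradeoff between the upload cost $U$ and the download cost $D$ of this task. We determine it for every $N$, $M$ and $T$, for one-round schemes with long inner dimension, i.e., when the designer fixes the field, $d_1$ and $d_3$, and then $d_2\to\infty$. It is the lower convex hull of the pairs
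$(U,D)=\frac{N}{N-T}\big(\frac{M}{K},\frac{M}{M+1-K}\big)$, $K=1,\dots,M$.
Our main contribution is the converse, which assumes no algebraic structure. The encoder, the servers and the decoder may compute arbitrary functions, the decoder may use $A$ and all of the user's randomness, and a vanishing error probability is allowed. The proof runs a single upload against many random libraries and measures the entropy lost as the library matrices are frozen one at a time.
\end{abstract}

\section{Introduction}
A user who outsources a matrix product pays for communication twice, once to send out its data and once to collect the results. Coding was brought into such systems to cope with slow servers \cite{Poly}. It can also keep the data secret from the servers. When only one factor is confidential and $T$ of the $N$ servers may collude, secret sharing inflates the traffic in each direction by a factor $N/(N-T)$ \cite{CTsecure}. Upload and download costs with two confidential factors were studied in \cite{Kakar}.

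The choice of computation can be as sensitive as the data. Kim and Lee \cite{KimLee} considered a user who multiplies a confidential matrix $A$ by a member $B_\theta$ of a public library and hides $\theta$, as in private information retrieval (PIR) \cite{SunJafar}. Chang and Tandon \cite{CT} posed the problem of finding the best tradeoff between upload and download for this task. For $T=1$ they combined secret sharing with coded PIR \cite{Banawan} to achieve
\begin{align}
(U,D)=\Big(\frac{N}{K-1},\ \frac{K}{K-1}\sum_{m=0}^{M-1}(K/N)^m\Big),\qquad K=2,\dots,N,\label{eq:CT}
\end{align}
and they left the converse open. Jia and Jafar \cite{JJ} improved on \eqref{eq:CT} for large libraries and allowed collusion. Other constructions, aimed mainly at the number of servers that must respond, appear in \cite{ASK,YuAvestimehr,LiHollanti,ZhuLi}.

The published lower bounds that we know of treat one cost at a time. For $T=1$, the upload cost is at least $N/(N-1)$ \cite{CT}. For long inner dimension, the download cost is at least $N/(N-T)$, even if the user keeps $A$ \cite{JJbatch}; see also \cite{CTsecure,Fosli}. Neither bound depends on $M$, so neither shows that hiding $\theta$ costs anything. The recent converses of \cite{AN} concern the download cost when the library is correlated with $A$.

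\textit{Main Contributions:} We solve the problem of \cite{CT} in the regime of long inner dimension, for every number of servers, library size and collusion level. The optimal one-round tradeoff is a polygon with $M$ corners, and no nonlinear scheme improves on any part of it. The difficulty in the converse is that privacy constrains only small sets of servers, while decodability concerns all of them, and a general scheme has no subspaces whose dimensions could link the two. We build a sequence of entropic quantities, each a sum over single servers and hence independent of $\theta$. We then use decodability for $\theta=j$ to show that the $j$th quantity exceeds the previous one by $j$ times the size of $A$.

The matching scheme applies the secret sharing of \cite{CTsecure} to the subset structure of Maddah-Ali--Niesen coded caching \cite{MAN}. As in the work of Applebaum and Arkis on conditional disclosure of secrets \cite{AA}, constant overhead comes from splitting the secret into many pieces. The converse was suggested by the blow-ups of matrix spaces used to study noncommutative rank \cite{DM}. It also borrows the idea of exchanging random observations one at a time from the interpolation method \cite{Montanari}, and the collision argument of the leftover hash lemma \cite{ILL}. Apart from standard facts about entropy, the only result used without proof is the Efron--Stein inequality.

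\section{Problem Formulation}
Let $\F$ be a field with $q$ elements. Logarithms and entropies are to base $q$, and all random variables in a scheme take finitely many values. The matrices $A\in\F^{d_1\times d_2}$ and $B_1,\dots,B_M\in\F^{d_2\times d_3}$ are independent and uniform. Each of the $N$ servers stores the \emph{library} $B=(B_1,\dots,B_M)$. The user's \emph{state} $\Omega$ consists of $A$ and private randomness, and is independent of $B$.

To obtain $AB_\theta$, the user sends server $n$ an upload $X_n^{(\theta)}$, which is an arbitrary function of $(\Omega,\theta)$. It comprises both the share $\widetilde A_n$ and the query $Q_n^{(\theta)}$ of \cite{CT}. The server returns $Z_n^{(\theta)}=z_n(X_n^{(\theta)},B)$, and the user outputs $g(Z_1^{(\theta)},\dots,Z_N^{(\theta)},\Omega,\theta)$. The functions $z_n$ and $g$ are arbitrary. A set used as a subscript denotes the corresponding tuple. Fix $1\le T<N$. We require the following for all $\theta,\theta'$ and every set $\cT$ of $T$ servers.

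\noindent\textbf{Security Constraint:}
\begin{align}
I(A;X_\cT^{(\theta)},B)=0.\label{eq:sec}
\end{align}
\noindent\textbf{Privacy Constraint:}
\begin{align}
(X_\cT^{(\theta)},Z_\cT^{(\theta)},B)\sim(X_\cT^{(\theta')},Z_\cT^{(\theta')},B).\label{eq:priv}
\end{align}
\noindent\textbf{Decodability Constraint} (with error $\varepsilon$)\textbf{:}
\begin{align}
\Pr\big[g(Z_1^{(\theta)},\dots,Z_N^{(\theta)},\Omega,\theta)\ne AB_\theta\big]\le\varepsilon.\label{eq:dec}
\end{align}

The upload and download costs of a scheme are
\begin{align}
\frac{\sum_{n=1}^N H(X_n^{(\theta)})}{d_1d_2}\qquad\text{and}\qquad\frac{\sum_{n=1}^N H(Z_n^{(\theta)})}{d_1d_3}.\label{eq:cost}
\end{align}
By \eqref{eq:priv} they do not depend on $\theta$. Upload is measured per symbol of $A$, which is how \eqref{eq:CT} is evaluated in \cite{CT,LiHollanti}.

We call $(U,D)$ \emph{feasible for long inner dimension}, or simply \emph{feasible}, if the following holds. For every $\varepsilon>0$ there are $\F$, $d_1$ and $d_3$ such that, for infinitely many $d_2$, some scheme satisfies \eqref{eq:sec}--\eqref{eq:dec} with costs at most $U+\varepsilon$ and $D+\varepsilon$. In this regime the product is much smaller than either factor, and queries of length $o(d_2)$ cost nothing.

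The feasible region will be described by the function
\begin{align}
\Phi(u,d)=\binom{M+1}{2}^{-1}\sum_{i=1}^M\min\{iu,\,(M+1-i)d\},\qquad u,d\ge0.
\end{align}
It is continuous, nondecreasing, concave and homogeneous of degree one.

\begin{lemma}\label{lem:polygon}
For $u,d\ge 0$, the following are equivalent:
(i) $\Phi(u,d)\ge1$;
(ii) $\binom{a+1}{2}u+\binom{M-a+1}{2}d\ge\binom{M+1}{2}$ for $a=0,\dots,M$;
(iii) $(u,d)$ is coordinatewise at least a convex combination of the points $(M/K,\,M/(M+1-K))$, $K=1,\dots,M$.
\end{lemma}
\noindent\textbf{Proof:} As $i$ grows, $iu$ does not decrease and $(M+1-i)d$ does not increase. The sum in $\Phi$ is therefore the minimum over $a$ of the left side of (ii), so (i) and (ii) are equivalent. The points in (iii) lie in order on the convex curve $1/u+1/d=1+1/M$, from $(M,1)$ to $(1,M)$. Hence the region in (iii) is cut out by $d\ge1$, $u\ge1$ and the lines through consecutive points. The first two conditions are the cases $a=0$ and $a=M$ of (ii). For $1\le a<M$, substitution shows that (ii) holds with equality at $K=a$ and at $K=a+1$. This completes the proof of Lemma \ref{lem:polygon}.

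\section{Main Results and Discussion}
\begin{theorem}\label{thm:main}
Let $M\ge1$ and $1\le T<N$. A pair $(U,D)$ is feasible for long inner dimension if and only if it is coordinatewise at least a convex combination of the pairs
\begin{align}
\frac{N}{N-T}\left(\frac MK,\ \frac{M}{M+1-K}\right),\qquad K=1,\dots,M.\label{eq:corners}
\end{align}
Equivalently, $(U,D)$ is feasible if and only if
\begin{align}
\binom{a+1}{2}U+\binom{M-a+1}{2}D\ \ge\ \binom{M+1}{2}\frac{N}{N-T},\qquad a=0,\dots,M.\label{eq:facets}
\end{align}
The pairs \eqref{eq:corners} are achieved with zero error over every finite field.
\end{theorem}

\begin{corollary}\label{cor:large}
A pair $(U,D)$ of positive numbers is feasible for every library size $M$ if and only if
\begin{align}
\frac1U+\frac1D\le1-\frac TN.\label{eq:hyp}
\end{align}
\end{corollary}
\noindent\textbf{Proof:} Put $(u,d)=(1-T/N)(U,D)$. By \eqref{eq:corners} and convexity, feasibility implies $1/u+1/d\le1+1/M$, and we let $M\to\infty$. Conversely, suppose that $1/u+1/d\le1$, and put $\alpha=\binom{a+1}2$, $\beta=\binom{M-a+1}2$. The Cauchy--Schwarz inequality gives $\alpha u+\beta d\ge(\sqrt\alpha+\sqrt\beta)^2\ge\alpha+\beta+a(M-a)=\binom{M+1}2$, which is \eqref{eq:facets}.

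\begin{remark}
Security and privacy enter Theorem \ref{thm:main} separately. Security contributes the factor $N/(N-T)$, and privacy contributes a polygon that depends only on $M$. If either cost is at its minimum $N/(N-T)$, the other must be $M$ times as large. Yet twice the minimum in both directions suffices for any library. In particular, two non-colluding servers achieve $U=D=4$ for every $M$.
\end{remark}

\begin{remark}
For $T=1$, the point $K=N$ of \eqref{eq:CT} is the corner $K=M$ of \eqref{eq:corners}, so the scheme of \cite{CT} is optimal at minimum upload. The scheme of \cite{JJ} needs $N>2T$ and achieves the pairs $(N/K_c,\,N/(N-K_c-2T+1))$, $K_c=1,\dots,N-2T$. They satisfy $1/U+1/D=1-(2T-1)/N$. By Corollary \ref{cor:large}, they become optimal as $M\to\infty$ when $T=1$, but not when $T\ge2$. Table \ref{tab} gives a comparison for the parameters used in \cite{CT}.
\end{remark}

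\begin{table}[t]
\centering
\caption{Download cost for $N=12$, $M=6$, $T=1$.\label{tab}}
\begin{tabular}{l|ccccc}
Upload cost $U$ & $6/5$ & $3/2$ & $2$ & $3$ & $4$\\\hline
Chang and Tandon \cite{CT} & 5.37 & 3.70 & 2.69 & 2.13 & 2.00\\
Jia and Jafar \cite{JJ} & 12.00 & 4.00 & 2.40 & 1.71 & 1.50\\
Optimum (Theorem \ref{thm:main}) & 4.91 & 2.64 & 1.82 & 1.39 & 1.26
\end{tabular}
\end{table}

\begin{remark}
Theorem \ref{thm:main} also settles the problem with stragglers. Suppose that any $N'$ answers must suffice, where $T<N'\le N$, and that $D$ counts the costliest $N'$ answers. The corners then become $\frac{1}{N'-T}\big(\frac{NM}{K},\frac{N'M}{M+1-K}\big)$. For the converse, apply the theorem to the $N'$ servers with the smallest uploads. For achievability, form the polynomial \eqref{eq:share} for $N'$ servers and evaluate it at $N$ points.
\end{remark}

\begin{remark}\label{rem:shape}
Some condition on the dimensions is necessary, as was observed in \cite{JJbatch} for the problem without privacy. Let $T=1$ and let $d_1=d_2=d_3$ be large. The user can fetch $B_\theta$ by PIR and multiply locally, with negligible upload cost and $D\le N/(N-1)$. Our converse holds for every fixed $\F$, $d_1$ and $d_3$, but its error terms are not uniform in them. We make no claim about shapes in which $d_1$ or $d_3$ is comparable to $d_2$.
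\end{remark}

\subsection{Illustrative Example: $(N=2,\ T=1,\ M=3,\ K=2)$}
The user splits $A$ by rows into halves $A_1,A_2$ and draws a secret uniform position $p\in\{1,2,3\}$. Both servers receive the query $Q=\theta-p \bmod 3$ and relabel the library as $\bar B_m=B_{m+Q}$, so that $\bar B_p=B_\theta$. Each share has three blocks, indexed by the pairs $12$, $13$ and $23$. The two halves of $A$ go to the pairs that contain $p$. If $p=1$, the shares are
\begin{align}
\widetilde A_1=(R_{12},\,R_{13},\,R_{23}),\qquad \widetilde A_2=(R_{12}+A_1,\,R_{13}+A_2,\,R_{23}),
\end{align}
with independent uniform masks. Each server sees a uniform query and three uniform blocks, whatever $A$ and $\theta$ are. A server holding $(E_{12},E_{13},E_{23})$ returns
\begin{align}
\big(E_{12}\bar B_2+E_{13}\bar B_3,\quad E_{12}\bar B_1+E_{23}\bar B_3,\quad E_{13}\bar B_1+E_{23}\bar B_2\big).
\end{align}
The difference of the two answers is $(A_1\bar B_2+A_2\bar B_3,\ A_1B_\theta,\ A_2B_\theta)$, which contains $AB_\theta$. Six half-size blocks travel in each direction, so $(U,D)=(3,3)$. By Theorem \ref{thm:main}, the feasible region is given by $U,D\ge2$, $U+3D\ge12$ and $3U+D\ge12$. The example meets the last two bounds with equality. For two servers, \eqref{eq:CT} gives only the corner $(2,6)$.

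\section{Proof of Theorem \ref{thm:main}: Achievability}
Fix $K\in\{1,\dots,M\}$ and read library indices modulo $M$. Assume for now that $q>N$, and choose distinct nonzero $x_1,\dots,x_N\in\F$. Let $d_1$ be a multiple of $(N-T)\binom{M-1}{K-1}$.

\noindent\textbf{Phase 1} \textit{(Secure Upload):} The user draws $p$ uniformly from $\{1,\dots,M\}$. It splits $A$ by rows into equal blocks $A_{i,\sigma}$, where $1\le i\le N-T$ and $\sigma$ ranges over the $K$-subsets of $\{1,\dots,M\}$ that contain $p$. For all other $K$-subsets it sets $A_{i,\sigma}=0$. Server $n$ receives $Q=\theta-p\bmod M$ and, for every $K$-subset $\sigma$, the block
\begin{align}
\widetilde A_{n,\sigma}=\sum_{i=1}^{N-T}A_{i,\sigma}x_n^{i-1}+\sum_{i=1}^{T}R_{i,\sigma}x_n^{N-T+i-1},\label{eq:share}
\end{align}
where the $R_{i,\sigma}$ are independent and uniform. For any $T$ servers, the coefficients of the masks form a Vandermonde matrix with rows scaled by nonzero constants. Their shares are therefore uniform and independent of $(A,p)$. The query is uniform and independent of $A$ and of these shares. This proves \eqref{eq:sec} and \eqref{eq:priv}.

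\noindent\textbf{Phase 2} \textit{(Private Download):} For every $(K-1)$-subset $\tau$, server $n$ returns
\begin{align}
Z_{n,\tau}=\sum_{m\notin\tau}\widetilde A_{n,\tau\cup\{m\}}B_{m+Q}.
\end{align}
This is the value at $x_n$ of a polynomial of degree at most $N-1$. By interpolation, the user finds its coefficients $\sum_{m\notin\tau}A_{i,\tau\cup\{m\}}B_{m+Q}$ for $i=1,\dots,N-T$. If $p\notin\tau$, all terms with $m\ne p$ vanish and the coefficient equals $A_{i,\tau\cup\{p\}}B_\theta$. Every block of $AB_\theta$ arises in this way.

The query costs $O(1/d_2)$, and the remaining costs are at most
\begin{align}
\frac{N\binom MK}{(N-T)\binom{M-1}{K-1}}=\frac{N}{N-T}\cdot\frac MK,\qquad
\frac{N\binom M{K-1}}{(N-T)\binom{M-1}{K-1}}=\frac N{N-T}\cdot\frac{M}{M+1-K}.
\end{align}
The shares do not depend on $\theta$, and decoding uses only $\theta$, the query and the answers. The scheme thus also fits the narrower model of \cite{CT}.

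If $q\le N$, choose $e$ with $q^e>N$ and regard each group of $e$ rows of $A$ as one row over the extension of $\F$ of degree $e$. Right multiplication by $B_m$ respects this identification, so the same scheme applies. Finally, dividing the rows of $A$ among independent runs gives all rational convex combinations of \eqref{eq:corners}, and the feasible set is closed by definition.

\section{Proof of Theorem \ref{thm:main}: Converse}
We keep the uploads fixed and let the servers answer on many libraries. Their answers then reveal information about the user's state, and about $d_2/d_3$ libraries suffice to reveal nearly all of $A$. We compare libraries in which $B_j$ keeps changing with libraries in which $B_j$ is frozen for long stretches. When $\theta=j$, the former keep producing new products $AB_j$ and the latter do not. Steps 3 and 4 quantify this difference, and Step 5 adds it up over $j$.

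Let $(U,D)$ be feasible. Fix $0<\varepsilon\le1/4$, take $\F$, $d_1$, $d_3$ and a sequence of schemes as in the definition of feasibility, and put $\ell=d_1d_3$. Also fix an integer $k\ge1$. Limits refer to $d_2\to\infty$. Implied constants may depend on $N,M,D,\varepsilon,q,d_1,d_3$ and $k$, and on nothing else.

\medskip
\noindent\textbf{Step 1} \textit{(Bounded Answers and Side Information):} Choose an integer $\Lambda$ with $\log\Lambda\ge(D+\varepsilon)\ell/\varepsilon$. List the values of $Z_n^{(\theta)}$ in order of decreasing probability, using the same list for all $\theta$, as \eqref{eq:priv} permits. Replace the answer by the minimum of $\Lambda$ and its position in the list. A value in position $\Lambda$ or later has probability at most $1/\Lambda$. By Markov's inequality, such values have total probability at most $H(Z_n^{(\theta)})/\log\Lambda$. The modified scheme therefore has error at most $2\varepsilon$, and its costs are no larger. From now on all answers lie in $\{1,\dots,\Lambda\}$, and we put $\kappa=N\log\Lambda$.

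Let $\Gamma^{(\theta)}$ be the table of the decoding map $g(\,\cdot\,,\Omega,\theta):\{1,\dots,\Lambda\}^N\to\F^{d_1\times d_3}$. It is a function of $\Omega$ with entropy at most $\Lambda^N\ell=O(1)$. Fix a set $\cT$ of $T$ servers, let $\cS$ be its complement, and put $W^{(\theta)}=(X_\cT^{(\theta)},\Gamma^{(\theta)})$. By \eqref{eq:sec},
\begin{align}
H(A\mid W^{(\theta)})\ge d_1d_2-O(1).\label{eq:F1}
\end{align}
The user's output is a function of $(Z_\cS^{(\theta)},W^{(\theta)},B)$, so Fano's inequality gives
\begin{align}
H(AB_\theta\mid Z_\cS^{(\theta)},W^{(\theta)},B)\le\gamma\ell,\qquad\gamma=2\varepsilon+H_2(2\varepsilon),\label{eq:F2}
\end{align}
where $H_2$ is the binary entropy function in bits. Let $U_\cS$ and $D_\cS$ be the costs \eqref{eq:cost} with the sums restricted to $\cS$. We will prove that
\begin{align}
\Phi(U_\cS,D_\cS)\ge1-M\eta-o(1),\qquad\text{where }\eta=\gamma+\frac{\kappa+1}{k}.\label{eq:goal}
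\end{align}

\medskip
\noindent\textbf{Step 2} \textit{(Tests and the Potential):} For $0\le j\le M$ put $r_j=k^{M-j}$. A \emph{level-$j$ test} is a list of $r_j$ libraries generated as follows. The matrices in positions $j+1,\dots,M$ are drawn once and are common to the list. Those in positions $1,\dots,j$ are drawn anew for each library. All draws are uniform, and independent of each other and of $\Omega$. The \emph{response} of server $n$ to a test is the list of its answers on these libraries, all computed from the same upload $X_n^{(\theta)}$.

We write $\sH$ for entropy conditioned on all test matrices. In other words, we compute the entropy over $\Omega$ with those matrices fixed, and then average. All Shannon inequalities hold for $\sH$. The value of a term depends on the test matrices only through the joint law of those that occur in it.

For a multiple $x$ of $r_j$, define
\begin{align}
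\Psi_j(x)=\sum_{n\in\cS}\sH\big(\text{responses of server $n$ to $x/r_j$ independent level-$j$ tests}\big).
\end{align}
Each summand is determined by $z_n$ and the law of $X_n^{(\theta)}$. Hence, by privacy, \emph{$\Psi_j$ does not depend on $\theta$}. Let $\lambda$ be the largest multiple of $M!\,k^M$ with $\lambda d_3\le d_2$. Then $\lambda d_3=d_2-O(1)$ and $\lambda\ell\le d_1d_2$. Define the potential
\begin{align}
\Pi_j=\sum_{i=1}^{j}i\,\Psi_j\Big(\frac{j+1-i}{i}\,\lambda\Big),\qquad \Pi_0=0.
\end{align}
A level-$M$ test is a single uniform library. For fixed tests, the responses of a server are a function of its upload. Therefore $\Psi_M(x)\le\min\{U_\cS d_1d_2,\ xD_\cS\ell\}$, and
\begin{align}
\Pi_M\le\binom{M+1}2\Phi(U_\cS,D_\cS)\,d_1d_2.
\end{align}
To prove \eqref{eq:goal}, it now suffices to show that
\begin{align}
\Pi_j\ge\Pi_{j-1}+j(1-M\eta)\,d_1d_2-o(d_2),\qquad j=1,\dots,M.\label{eq:rec}
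\end{align}

Fix $j$. Since \eqref{eq:rec} does not depend on $\theta$, we may take $\theta=j$, and we drop the superscript. Put $r=r_{j-1}=kr_j$. We use independent batches of test matrices of three kinds.
\begin{itemize}
\item A \emph{fresh batch} consists of $k$ independent level-$j$ tests. The responses of server $n$ to $s$ fresh batches are denoted by $P_n^{[s]}$.
\item A \emph{frozen batch} is one level-$(j-1)$ test. The responses of server $n$ to $t$ frozen batches are denoted by $Y_n^{[t]}$.
\item A \emph{product batch} is a uniform $d_2\times rd_3$ matrix. We write $G^{[v]}$ for $v$ of them placed side by side.
\end{itemize}
Fresh and frozen batches both contain $r$ libraries. A response without a server index denotes the tuple over $n\in\cS$. Define
\begin{align}
\psi(s,t)=\sum_{n\in\cS}\sH(P_n^{[s]},Y_n^{[t]}),\qquad h(s,t,v)=\sH(P^{[s]},Y^{[t]},AG^{[v]}\mid W).
\end{align}
Then $\psi(s,0)=\Psi_j(sr)$ and $\psi(0,t)=\Psi_{j-1}(tr)$. The single-server and joint entropies are linked by
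\begin{align}
\psi(s,t)-\psi(0,t)=\sum_{n\in\cS}\sH(P_n^{[s]}\mid Y_n^{[t]})\ge\sH(P^{[s]}\mid Y^{[t]},W)=h(s,t,0)-h(0,t,0).\label{eq:link}
\end{align}

\medskip
\noindent\textbf{Step 3} \textit{(Exchanging Batches):} Up to small errors, a fresh batch reveals as much as a frozen batch at each server. Jointly, it reveals as much as a frozen batch and a product batch together. The next two lemmas make this precise.

\begin{lemma}\label{lem:one}
Let $V$ be any function of $\Omega$ and of some batches. Independently of these, draw a level-$j$ test with response $P$, a level-$(j-1)$ test with response $Y$, and a product batch $G$. Then
\begin{align}
\sH(Y_n\mid V)&\le(k+1)\,\sH(P_n\mid V),\qquad n\in\cS,\label{eq:oneA}\\
\sH(Y,AG\mid V,W)&\le(k+1)\,\sH(P\mid V,W)+\ell+r\gamma\ell.\label{eq:oneB}
\end{align}
\end{lemma}
\noindent\textbf{Proof:} No term of the statement involves both $P$ and $Y$. We may therefore couple the two tests so that they share the matrices in positions $j+1,\dots,M$, with all other draws independent. Write $Y=(Z^1,\dots,Z^r)$, and let $B_j'$ be the matrix in position $j$ that is common to the second test.

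Fix $a$. Given the shared matrices, the $r_j$ libraries of the first test and the $a$th library of the second are i.i.d. Expand $\sH(P_n\mid V)$ by the chain rule into $r_j$ terms. By symmetry, the answer whose entropy is taken in each term can be replaced by $Z_n^a$. Further conditioning only lowers each term. The same argument applies to the joint responses, so
\begin{align}
\sH(Z_n^a\mid P_n,V)\le\frac{\sH(P_n\mid V)}{r_j},\qquad \sH(Z^a\mid P,V,W)\le\frac{\sH(P\mid V,W)}{r_j}.\label{eq:exch}
\end{align}
Since $\sH(Y_n\mid V)\le\sH(P_n\mid V)+\sum_a\sH(Z_n^a\mid P_n,V)$ and $r=kr_j$, we obtain \eqref{eq:oneA}. Next,
\begin{align*}
\sH(Y,AG\mid V,W)
&\le\sH(P\mid V,W)+\sH(AB_j')+\sum_{a=1}^r\sH(Z^a\mid AB_j',P,V,W)+\sH(AG\mid P,V,W)\\
&\stackrel{(a)}{\le}\sH(P\mid V,W)+\ell+\sum_{a=1}^r\sH(Z^a,AB_j'\mid P,V,W)\\
&\stackrel{(b)}{\le}\sH(P\mid V,W)+\ell+\sum_{a=1}^r\big(\sH(Z^a\mid P,V,W)+\gamma\ell\big).
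\end{align*}
For $(a)$, note that $G$ consists of $r$ uniform $d_2\times d_3$ matrices. Like $B_j'$, each is independent of the test matrices behind $P$ and $V$, so $\sH(AG\mid P,V,W)\le r\,\sH(AB_j'\mid P,V,W)$. Step $(b)$ is \eqref{eq:F2} with $\theta=j$, applied to the $a$th library of the second test, which is uniform and has $B_j'$ in position $j$. Now \eqref{eq:exch} gives \eqref{eq:oneB}, completing the proof of Lemma \ref{lem:one}.

\begin{lemma}\label{lem:many}
For all integers $s,t_0,m\ge0$,
\begin{align}
\psi(s+m,0)&\ge\psi(s,m)-mr\ell\eta-O(\sqrt m),\label{eq:manyA}\\
h(m,t_0,0)&\ge h(0,t_0+m,m)-mr\ell\eta-O(\sqrt m).\label{eq:manyB}
\end{align}
\end{lemma}
\noindent\textbf{Proof:} Let $F(s,t)$ be either $\psi(s,t)$ or $h(s,t_0+t,t)$, and put $\delta=r\ell\eta$. We claim that
\begin{align}
F(s+1,t+1)-F(s+1,t)\le F(s+1,t)-F(s,t)+\delta.\label{eq:super}
\end{align}
Consider the second choice of $F$. Let $V$ consist of all responses and products that occur in $F(s+1,t)$. The left side of \eqref{eq:super} is then the left side of \eqref{eq:oneB}. Since $\sH(P)\le r_j\kappa$ and $r\ge k$, it is at most
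\begin{align*}
k\,\sH(P\mid V,W)+r_j\kappa+\ell+r\gamma\ell\le k\,\sH(P\mid V,W)+\delta.
\end{align*}
By the chain rule, $F(s+1,t)-F(s,t)$ is a sum of $k$ terms. Each is the entropy of the response to an independent level-$j$ test given $W$ and a part of $V$, so each is at least $\sH(P\mid V,W)$. This proves \eqref{eq:super}. For $F=\psi$, apply the same argument to each server with \eqref{eq:oneA}, and sum, using $\sum_n\sH(P_n)\le r_j\kappa$.

Rewrite \eqref{eq:super} as $F(s+1,t)\ge\frac12F(s,t)+\frac12F(s+1,t+1)-\frac\delta2$. Iterating in $t$ and using $F\ge0$, we get
\begin{align*}
F(s+1,t)\ge\sum_{b\ge0}2^{-b-1}F(s,t+b)-\delta.
\end{align*}
The weights form a geometric distribution with mean $1$ and variance $2$. Applying this inequality $m$ times gives $F(s+m,0)\ge\E F(s,\zeta)-m\delta$, where $\zeta$ has mean $m$ and variance $2m$. Changing $t$ by one changes $F$ by at most $r(\kappa+\ell)$. Hence $\E F(s,\zeta)\ge F(s,m)-r(\kappa+\ell)\sqrt{2m}$, completing the proof of Lemma \ref{lem:many}.

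\medskip
\noindent\textbf{Step 4} \textit{(The Entropy of Random Products):} This is the only step that uses the algebra of matrix multiplication. Roughly, the products complete the description of some row combinations $C$ of $A$, and reveal a proportional part of the rest. It is essential that $C$ does not depend on the tests.

\begin{lemma}\label{lem:hash}
For all integers $t,v\ge0$ there is a function $C$ of $\Omega$ alone such that
\begin{align}
h(0,t,v)\ge\sH(Y^{[t]},C\mid W)+\frac{vrd_3}{d_2}\,H(A\mid C)-O(\sqrt t+1).\label{eq:hash}
\end{align}
\end{lemma}
\noindent\textbf{Proof:} Write $Y=Y^{[t]}$ and $G=G^{[v]}$. Let $\rho=vrd_3$ be the number of columns of $G$, and let $\Xi=(\xi_1,\dots,\xi_t)$ be the frozen batches. Let $L$ range over the subspaces of the space $\F^{d_1}$ of row vectors. Their number $\nu$ is $O(1)$. Fix a basis matrix for each $L$, and write $LA$ for its product with $A$.

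Let $\Omega'$ be a conditionally independent copy of $\Omega$ given $W$, with $(\Omega,\Omega')$ independent of $(\Xi,G)$. Let $A'$ and $Y'$ be the matrix and the responses to $\Xi$ that belong to $\Omega'$. Define
\begin{align}
J_L=-\log\Pr[\,Y'=Y,\ LA'=LA\mid\Omega,\Xi\,].
\end{align}
If the left kernel of $A'-A$ is $L$, then $A'G=AG$ with probability $q^{-\rho\codim L}$ over $G$. Thus
\begin{align*}
\Pr[\,Y'=Y,\ A'G=AG\mid\Omega,\Xi\,]\le\sum_Lq^{-J_L-\rho\codim L}.
\end{align*}
Applying Jensen's inequality to the average over $G$, we obtain
\begin{align}
h(0,t,v)&=\E\big[-\log\Pr[\,Y'=Y,\ A'G=AG\mid\Omega,\Xi,G\,]\big]\nonumber\\
&\ge\E\min_L\{J_L+\rho\codim L\}-\log\nu.\label{eq:min}
\end{align}

We next remove the dependence of the minimizer on $\Xi$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that a square-integrable function $f$ of independent variables $\xi_1,\dots,\xi_t$ satisfies $\operatorname{Var}f\le\sum_a\E(f-f_a)^2$, for any square-integrable functions $f_a$ such that $f_a$ does not depend on $\xi_a$. Let $J_L^{(a)}$ be defined like $J_L$, but with batch $a$ omitted. For fixed $\Xi$, the difference $J_L-J_L^{(a)}\ge0$ is minus the logarithm of the conditional probability of the response to batch $a$, given $W$, $LA$ and the other responses. That response takes at most $q^{r\kappa}$ values, so
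\begin{align*}
\Pr\big[J_L-J_L^{(a)}>r\kappa+x\big]\le q^{-x}\qquad\text{for all }x\ge0.
\end{align*}
Hence $\E(J_L-J_L^{(a)})^2=O(1)$. Put $\bar J_L=\E[J_L\mid\Omega]$. Applying the Efron--Stein inequality for each value of $\Omega$ and averaging gives $\E(J_L-\bar J_L)^2=O(t)$. It follows that $\E\max_L|J_L-\bar J_L|=O(\sqrt t)$.

Let $L^*$ minimize $\bar J_L+\rho\codim L$, with ties broken in a fixed order. It is a function of $\Omega$, so $\E\bar J_{L^*}=\E J_{L^*}$. From \eqref{eq:min},
\begin{align}
h(0,t,v)\ge\E J_{L^*}+\rho\,\E\codim L^*-O(\sqrt t+1).\label{eq:star}
\end{align}
Take $C=(L^*,L^*A)$. Given $\Xi$, $W$ and $L^*=L$, the number $q^{-J_L}$ is the value at $(Y,LA)$ of a fixed probability mass function, namely the law of $(Y,LA)$ given only $\Xi$ and $W$. Cross-entropy is at least entropy, so
\begin{align*}
\E J_{L^*}\ge\sH(Y,L^*A\mid W,L^*)\ge\sH(Y,C\mid W)-\log\nu.
\end{align*}
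Given $C$, the matrix $A$ has at most $q^{d_2\codim L^*}$ possible values, so $H(A\mid C)\le d_2\,\E\codim L^*$. Substituting these two bounds in \eqref{eq:star} completes the proof of Lemma \ref{lem:hash}.

For $1\le i\le j$, the number $m_i=\lambda/(ir)$ is an integer. Define
\begin{align}
e_i=i\,h\big(0,(j-i)m_i,0\big),\qquad e_0=0,
\end{align}
and note that $e_j=0$.

\begin{lemma}\label{lem:key}
For $1\le i\le j$,
\begin{align}
i\,h\big(0,(j-i+1)m_i,m_i\big)\ge e_{i-1}+d_1d_2-o(d_2).
\end{align}
\end{lemma}
\noindent\textbf{Proof:} Apply Lemma \ref{lem:hash} with $t=(j-i+1)m_i=O(d_2)$ and $v=m_i$. Since $ivrd_3=\lambda d_3=d_2-O(1)$ and $H(A\mid C)\le d_1d_2$,
\begin{align*}
i\,h(0,t,m_i)&\ge i\,H(C\mid W)+i\,\sH(Y^{[t]}\mid C,W)+H(A\mid C)-o(d_2)\\
&\ge\Big[(i-1)H(C\mid W)+i\,\sH(Y^{[t]}\mid C,W)\Big]+H(A\mid W)-o(d_2).
\end{align*}
By \eqref{eq:F1}, it remains to show that the bracket is at least $e_{i-1}$. This is clear for $i=1$. For $i\ge2$, put $t'=(j-i+1)m_{i-1}=ti/(i-1)$. The batches are i.i.d., and $C$ and $W$ are functions of $\Omega$ alone. Hence $\sH(Y^{[t]}\mid C,W)$ has nonincreasing increments in $t$, and it vanishes at $t=0$. This gives $i\,\sH(Y^{[t]}\mid C,W)\ge(i-1)\,\sH(Y^{[t']}\mid C,W)$. The bracket is therefore at least $(i-1)\,\sH(Y^{[t']},C\mid W)\ge e_{i-1}$, completing the proof of Lemma \ref{lem:key}.

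\medskip
\noindent\textbf{Step 5} \textit{(Telescoping):} For $1\le i\le j$, the $i$th term of $\Pi_j$ satisfies
\begin{align*}
i\,\Psi_j\Big(\frac{j+1-i}i\lambda\Big)
&=i\,\psi\big((j-i+1)m_i,0\big)\\
&\stackrel{(a)}{\ge}i\,\psi\big(m_i,(j-i)m_i\big)-(j-i)\lambda\ell\eta-o(d_2)\\
&\stackrel{(b)}{\ge}i\,\psi\big(0,(j-i)m_i\big)+i\,h\big(m_i,(j-i)m_i,0\big)-e_i-(j-i)\lambda\ell\eta-o(d_2)\\
&\stackrel{(c)}{\ge}i\,\psi\big(0,(j-i)m_i\big)+i\,h\big(0,(j-i+1)m_i,m_i\big)-e_i-M\lambda\ell\eta-o(d_2)\\
&\stackrel{(d)}{\ge}i\,\Psi_{j-1}\Big(\frac{j-i}i\lambda\Big)+e_{i-1}-e_i+(1-M\eta)\,d_1d_2-o(d_2),
\end{align*}
where $(a)$ is \eqref{eq:manyA} together with $im_ir=\lambda$; $(b)$ is \eqref{eq:link}; $(c)$ is \eqref{eq:manyB} together with $j-i+1\le M$; and $(d)$ is Lemma \ref{lem:key} together with $\lambda\ell\le d_1d_2$. Now sum over $i$. The first terms on the right add up to $\Pi_{j-1}$, because $\Psi_{j-1}(0)=0$. The differences $e_{i-1}-e_i$ add up to $e_0-e_j=0$. This proves \eqref{eq:rec}, and with it \eqref{eq:goal}.

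Finally, average \eqref{eq:goal} over all sets $\cS$ of $N-T$ servers. Each server lies in a fraction $(N-T)/N$ of them. Using the concavity, homogeneity and monotonicity of $\Phi$, and letting $d_2\to\infty$, we find
\begin{align}
\frac{N-T}{N}\,\Phi(U+\varepsilon,D+\varepsilon)\ge1-M\Big(\gamma+\frac{\kappa+1}k\Big).
\end{align}
The constant $\kappa$ does not depend on $k$, and $\gamma$ depends only on $\varepsilon$. Letting $k\to\infty$ and then $\varepsilon\to0$ gives $\Phi(U,D)\ge N/(N-T)$. By Lemma \ref{lem:polygon}, this completes the proof of Theorem \ref{thm:main}.

\begin{remark}
The converse used privacy only against single servers, so the region is the same for every privacy threshold between $1$ and $T$. Two other changes to the model leave it unchanged. First, the servers may use private or shared randomness: treat it as position $0$ of the library, drawn anew for every library of every test. Second, queries of any length may be left uncharged, provided that $I(A;\widetilde A_\cT,Q_1^{(\theta)},\dots,Q_N^{(\theta)})=0$ for all $\theta$ and $\cT$, so that they cannot replace the shares. In that case, condition every entropy of server $n$ on $Q_n^{(\theta)}$ and add all queries to $W^{(\theta)}$.
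\end{remark}

\section{Conclusions}
We determined the upload versus download tradeoff of one-round secure and private matrix multiplication with long inner dimension, for all $N$, $M$ and $1\le T<N$. A linear scheme based on secret sharing and the subset structure of coded caching is optimal among all schemes, including nonlinear ones with vanishing error. As the library grows, the region shrinks to $1/U+1/D\le1-T/N$. Our proof does not cover interactive protocols, or matrices whose outer dimensions are comparable to the inner one, where the answer can differ (Remark \ref{rem:shape}). It would also be useful to know how closely the tradeoff can be approached when $A$ has far fewer than $\binom{M-1}{K-1}$ rows.

\end{document}
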